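\documentclass[a4paper]{article}
\usepackage[a4paper,hmargin=2.2cm]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ag}{\mathcal{A}_{\mathrm{g}}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\ti}{\tilde{i}}
\newcommand{\tk}{\tilde{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{mexample}{Motivating Example}

\begin{document}
\title{A Short Proof of the Local Uncertainty Principle for Signals on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uncertainty principles for graph dictionaries limit how concentrated the analysis coefficients of a signal can be. Perraudin, Ricaud, Shuman, and Vandergheynst showed that when the signal is an atom of a localized spectral graph filter frame, such a limit is given by the norm of the atom with which it has the largest inner product. Their proof uses Riesz-Thorin interpolation, H\"older duality, and both frame bounds. We prove the full theorem in a few lines by scaling the largest coefficient to one. What remains is the monotonicity of $x^p$ in $p$ for $0\le x\le1$, the Cauchy-Schwarz inequality, and the lower frame bound. The upper frame bound drops out of the result, and the improved constant is attained on every connected graph, for every $p$ and every ratio of frame bounds. The same steps prove the global uncertainty principle for arbitrary frames.
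\end{abstract}

\section{Introduction}\label{Se:intro}

Many transforms for graph signals are built by localizing a few spectral kernels at every vertex \cite{hammond,shuman}. Because a graph need not look the same from each vertex, the resulting atoms have different norms, and a concentration bound valid for all signals is dictated by the largest one. The main result of Perraudin, Ricaud, Shuman, and Vandergheynst \cite[Theorem 6]{prsv} is a \emph{local} uncertainty principle that avoids this worst case.\footnote{Numbered references to \cite{prsv} follow the arXiv version of March 2016.} Let $c$ be the coefficient vector of one atom of a frame with bounds $A\le B$, and let $\gamma$ be the norm of the atom at which $|c|$ peaks. Their theorem states that the $\ell^p$ concentration $s_p(c)$, defined in Section \ref{Se:notation}, satisfies
\begin{equation}\label{Eq:original}
s_p(c)\le \frac{B^{\min\{\frac1p,1-\frac1p\}}\,\gamma^{|1-\frac2p|}}{A^{\frac12}},\qquad 1\le p\le\infty .
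\end{equation}
The proof in \cite{prsv} bounds the analysis operator at $p=2$ and $p=\infty$, interpolates with the Riesz-Thorin theorem, and divides by a lower bound on $\|c\|_2$. It then reaches $p<2$ through H\"older duality. Along the way, the same number $\|c\|_2$ is estimated once from above and once from below. A small example shows what this costs.

\begin{mexample}[The role of the upper frame bound]
On a connected graph with $N\ge2$ vertices, take one filter that keeps the mean of a signal and another that multiplies the remainder by $t\ge1$. The frame bounds are $A=N$ and $B=Nt^2$. The coefficients of an atom of the first filter are $N$ ones and $N$ zeros, so $s_4(c)=\|c\|_4/\|c\|_2=N^{-1/4}$ for every $t$. However, \eqref{Eq:original} only gives $s_4(c)\le t^{1/2}N^{-1/4}$, which is vacuous for $t\ge\sqrt N$. The computations are in Example \ref{Ex:sharp}.
\end{mexample}

Three groups of earlier arguments are relevant to ours.
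\begin{itemize}
\item The first group relies on $L^p$ bounds for operators. Lieb's inequalities for the ambiguity function \cite{lieb}, which are the model for \cite{prsv}, come from the sharp Hausdorff-Young and Young inequalities. Interpolation gives the entropic principles for pairs of bases \cite{maassen} and pairs of frames \cite{ricaud}. The proof of \eqref{Eq:original} in \cite{prsv} belongs to this group, and we know of no different proof in the literature.

\item The second group treats tight systems by elementary means, and is the closest to this paper. Rastegin \cite[Theorem 6 and Eq.~(5.17)]{rastegin} bounds the R\'enyi entropies of a quantum measurement in terms of its largest probability, which in our language gives the global bound for tight frames. He compares powers term by term for $p>2$ and invokes the monotonicity of R\'enyi entropies for $p<2$. Nicola \cite[Section 7]{nicola} derives Lieb's inequalities with constant one on locally compact Abelian groups from the Cauchy-Schwarz inequality and Parseval's identity; see also \cite[Section 4]{abhinav}. These results concern isometric transforms, whereas \eqref{Eq:original} allows $A<B$.

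\item The third group, developed systematically by Wigderson and Wigderson \cite{wigderson}, splits an uncertainty principle into an inequality valid for every vector and a very simple bound on the transform. Our proof has the same two parts.
\end{itemize}

The individual inequalities we use are therefore not new. Comparing powers term by term is classical, and applying Cauchy-Schwarz at the peak atom is already a step in \cite{prsv}. Our contribution is to observe that these two steps and the lower frame bound prove the whole theorem, provided that one normalizes the \emph{largest coefficient}. Both ranges of $p$ then reduce to the same lower bound on $\|c\|_2$. Interpolation, duality, and the upper frame bound are no longer needed, and we obtain
\[
s_p(c)\le\left(\frac{\gamma}{\sqrt A}\right)^{|1-\frac2p|},
\]
which is \eqref{Eq:original} with $B$ replaced by $A$.

Sections \ref{Se:notation} and \ref{Se:dict} contain the definitions, and Section \ref{Se:global} states the global principle. In Section \ref{Se:local}, which does not depend on Section \ref{Se:global}, we prove the local principle and determine when it is an equality.

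\section{Notation and concentration measures}\label{Se:notation}

Let $\G$ be a weighted undirected graph with vertices $1,\ldots,N$. We fix an orthonormal graph Fourier basis $u_0,\ldots,u_{N-1}$ of $\Cbb^N$, with associated frequencies $\lambda_0,\ldots,\lambda_{N-1}$, and set $\nu_i=\max_\ell|u_\ell(i)|$. The usual choice is an eigenbasis of the graph Laplacian, but our proofs use only orthonormality. Inner products are linear in the first argument. A kernel $\hat g$ is a list of complex numbers $\hat g(\lambda_\ell)$. It corresponds to the signal $g=\sum_\ell\hat g(\lambda_\ell)u_\ell$, and $\|g\|_2=\|\hat g\|_2$.

As in \cite{prsv}, the concentration of a nonzero vector $c$ is
\[
s_p(c)=\begin{cases}\|c\|_2/\|c\|_p,&1\le p\le2,\\ \|c\|_p/\|c\|_2,&2<p\le\infty.\end{cases}
\]
This number is at most one, and it does not change when $c$ is rescaled.

\section{Localization operators and dictionaries}\label{Se:dict}

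\begin{definition}[Frame and analysis operator]
The analysis operator of a finite family $\Dc=\{g_{i,k}\}$ in $\Cbb^N$ is $\A_\Dc f(i,k)=\scp{f}{g_{i,k}}$. We call $\Dc$ a frame with bounds $0<A\le B$ if
\[
A\|f\|_2^2\le\|\A_\Dc f\|_2^2\le B\|f\|_2^2\qquad\text{for all }f\in\Cbb^N .
\]
\end{definition}

\begin{definition}[Localized spectral graph filter frame \cite{hammond,shuman,prsv}]
The localization of a kernel $\hat g$ at vertex $i$ is
\[
T_ig=\sqrt N\sum_{\ell=0}^{N-1}\hat g(\lambda_\ell)\,\overline{u_\ell(i)}\,u_\ell .
\]
A frame of the form $\{T_ig_k\}$, with $1\le i\le N$ and $0\le k\le K-1$, is a localized spectral graph filter frame. We write $\Ag$ for its analysis operator.
\end{definition}

We denote by $g\cdot h$ the signal whose kernel is $\hat g\,\overline{\hat h}$. For real kernels, this is the ordinary product.\footnote{The conjugate appears in the first line of the proof of \cite[Lemma 3]{prsv} and is then left out of the notation. For complex kernels it must be understood. Indeed, on the graph with two vertices and one edge, with the single kernel $(1,e^{\mathrm{i}\pi/4})$ and $p=\infty$, identity \eqref{Eq:identity} would otherwise read $2=\sqrt2$.} Since the $u_\ell$ are orthonormal, the definition of $T_i$ gives the two formulas that appear as Lemmas 3 and 1 in \cite{prsv}:
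\begin{align}
\scp{T_jg}{T_ih}&=N\sum_\ell\hat g(\lambda_\ell)\overline{\hat h(\lambda_\ell)}\;\overline{u_\ell(j)}\,u_\ell(i)=\sqrt N\,T_j(g\cdot h)(i),\label{Eq:product}\\
\|T_ig\|_2^2&=N\sum_\ell|\hat g(\lambda_\ell)|^2|u_\ell(i)|^2\le N\nu_i^2\|g\|_2^2.\label{Eq:norm}
\end{align}

\section{Global uncertainty principle for frames}\label{Se:global}

The global principle applies to every signal, and it involves the largest atom of the dictionary.

\begin{theorem}[Global uncertainty]\label{Th:global}
Let $\Dc=\{g_{i,k}\}$ be a frame with bounds $A$ and $B$, and let $\Gamma=\max_{i,k}\|g_{i,k}\|_2$. For every nonzero $f\in\Cbb^N$,
\begin{align}
\|\A_\Dc f\|_p&\le B^{\frac1p}\,\Gamma^{1-\frac2p}\|f\|_2, && 2\le p\le\infty,\label{Eq:global1}\\
\|\A_\Dc f\|_p&\ge A^{\frac1p}\,\Gamma^{1-\frac2p}\|f\|_2, && 1\le p\le2,\label{Eq:global2}\\
s_p(\A_\Dc f)&\le\bigl(\Gamma/\sqrt A\bigr)^{|1-\frac2p|}, && 1\le p\le\infty.\label{Eq:global3}
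\end{align}
\end{theorem}

Inequalities \eqref{Eq:global1} and \eqref{Eq:global2} are those of \cite[Theorem 4]{prsv}. The concentration bound stated there is the right-hand side of \eqref{Eq:global3} multiplied by $(B/A)^{\min\{1/2,1/p\}}\ge1$. For a localized spectral graph filter frame, \eqref{Eq:norm} gives $\Gamma\le\sqrt N\max_i\nu_i\,\max_k\|\widehat{g_k}\|_2$, so \cite[Theorem 5]{prsv} follows as well. We prove Theorem \ref{Th:global} in the Appendix, as a byproduct of the local argument.

\section{Local uncertainty principle for graph filter frames}\label{Se:local}

\subsection{The local bound}

We now take the signal to be an atom of the frame.

\begin{theorem}[Local uncertainty]\label{Th:local}
Let $\{T_ig_k\}$ be a localized spectral graph filter frame with bounds $A$ and $B$, and suppose that $T_{i_0}g_{k_0}\neq0$. Let $\tk$ be any maximizer of $\|T_{i_0}(g_{k_0}\cdot g_k)\|_\infty$ over $k$, and let $\ti$ be any maximizer of $|T_{i_0}(g_{k_0}\cdot g_{\tk})(i)|$ over $i$. Then for every $p\in[1,\infty]$,
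\begin{equation}\label{Eq:identity}
\|\Ag T_{i_0}g_{k_0}\|_p=\sqrt N\Bigl(\sum_{k}\|T_{i_0}(g_{k_0}\cdot g_k)\|_p^p\Bigr)^{\frac1p},
\end{equation}
with a maximum over $k$ when $p=\infty$, and
\begin{equation}\label{Eq:sharp}
s_p(\Ag T_{i_0}g_{k_0})\le\left(\frac{\|T_{\ti}g_{\tk}\|_2}{\sqrt A}\right)^{|1-\frac2p|}.
\end{equation}
In particular,
\begin{equation}\label{Eq:prsv}
s_p(\Ag T_{i_0}g_{k_0})
\le\frac{B^{\min\{\frac1p,1-\frac1p\}}\|T_{\ti}g_{\tk}\|_2^{|1-\frac2p|}}{A^{\frac12}}
\le\frac{B^{\min\{\frac1p,1-\frac1p\}}\bigl(\sqrt N\nu_{\ti}\|g_{\tk}\|_2\bigr)^{|1-\frac2p|}}{A^{\frac12}}.
\end{equation}
\end{theorem}

Statements \eqref{Eq:identity} and \eqref{Eq:prsv} together are \cite[Theorem 6]{prsv}. The bound \eqref{Eq:sharp} is strictly smaller than the first bound in \eqref{Eq:prsv} whenever $A<B$ and $1<p<\infty$.

\begin{proof}[Proof of Theorem \ref{Th:local}]
By \eqref{Eq:product}, the coefficient of $T_{i_0}g_{k_0}$ at $(i,k)$ is $\sqrt N\,T_{i_0}(g_{k_0}\cdot g_k)(i)$. This gives \eqref{Eq:identity} and shows that the coefficient at $(\ti,\tk)$ has the largest modulus, which is nonzero because $A>0$. Let $f$ be the positive multiple of $T_{i_0}g_{k_0}$ for which $c=\Ag f$ satisfies $|c(\ti,\tk)|=1$.

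Every $|c(i,k)|$ lies in $[0,1]$, so $\sum_{i,k}|c(i,k)|^p$ is nonincreasing in $p$. Hence $\|c\|_p\ge\|c\|_2^{2/p}$ for $p\le2$, and $\|c\|_p\le\|c\|_2^{2/p}$ for $p\ge2$ (at $p=\infty$, both sides equal one). In either case,
\begin{equation}\label{Eq:step1}
s_p(c)\le\|c\|_2^{-|1-\frac2p|}.
\end{equation}
By the Cauchy-Schwarz inequality and the lower frame bound,
\begin{equation}\label{Eq:step2}
1=|\scp{f}{T_{\ti}g_{\tk}}|\le\|f\|_2\,\|T_{\ti}g_{\tk}\|_2\le\|c\|_2\,\frac{\|T_{\ti}g_{\tk}\|_2}{\sqrt A}.
\end{equation}
Inserting this bound on $1/\|c\|_2$ into \eqref{Eq:step1} proves \eqref{Eq:sharp}.

Finally, $\min\{\frac1p,1-\frac1p\}=\frac12-\frac12|1-\frac2p|$, so the middle term of \eqref{Eq:prsv} becomes the right-hand side of \eqref{Eq:sharp} when $B$ is replaced by $A$. Thus \eqref{Eq:prsv} follows from $A\le B$ and \eqref{Eq:norm}.
\end{proof}

The cases of equality can be read off from the proof.

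\begin{corollary}\label{Co:equality}
For $p\in[1,\infty)$ with $p\ne2$, equality holds in \eqref{Eq:sharp} if and only if
\begin{enumerate}
\item all nonzero entries of $\Ag T_{i_0}g_{k_0}$ have the same modulus,
\item $T_{i_0}g_{k_0}$ is a scalar multiple of $T_{\ti}g_{\tk}$, and
\item $\|\Ag T_{i_0}g_{k_0}\|_2^2=A\|T_{i_0}g_{k_0}\|_2^2$.
\end{enumerate}
For $p=\infty$, equality holds if and only if conditions 2 and 3 hold.
\end{corollary}
\begin{proof}
For $p\neq2$, equality in \eqref{Eq:sharp} is equivalent to equality in \eqref{Eq:step1} and in both inequalities of \eqref{Eq:step2}. The latter two are conditions 2 and 3. For $p=\infty$, \eqref{Eq:step1} is always an equality. For finite $p$, it is one exactly when $|c(i,k)|^p=|c(i,k)|^2$ for all $(i,k)$, that is, when every $|c(i,k)|$ is $0$ or $1$.
\end{proof}

Taking a tight frame, $p=\infty$, and $(\ti,\tk)=(i_0,k_0)$, we recover the sufficient condition of \cite[Corollary 2]{prsv}.

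\subsection{Illustrative example}

We return to the two filters of Section \ref{Se:intro}, which show that the constant in \eqref{Eq:sharp} cannot be lowered.

\begin{example}[Equality on every connected graph]\label{Ex:sharp}
Let $\G$ be connected with $N\ge2$, and use an eigenbasis of the combinatorial Laplacian, with $u_0$ the constant signal $1/\sqrt N$. For $t\ge1$, take the kernels $\widehat{g_0}=(1,0,\ldots,0)$ and $\widehat{g_1}=(0,t,\ldots,t)$. Writing $\delta_i$ for the Kronecker delta at vertex $i$, the atoms are
\[
T_ig_0=u_0,\qquad T_ig_1=t\bigl(\sqrt N\delta_i-u_0\bigr).
\]
It follows that
\[
\|\Ag f\|_2^2=N|\scp{f}{u_0}|^2+Nt^2\|f-\scp{f}{u_0}u_0\|_2^2,
\]
so the optimal frame bounds are $A=N$ and $B=Nt^2$. The coefficients of $T_{i_0}g_0$ equal $1$ for $k=0$ and $0$ for $k=1$. Therefore $\tk=0$, $\|T_{\ti}g_{\tk}\|_2=1$, and both sides of \eqref{Eq:sharp} equal $N^{-|1/2-1/p|}$ for every $p$ and $t$.

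By comparison, the first bound in \eqref{Eq:prsv} exceeds the true value by the factor $t^{2\min\{1/p,\,1-1/p\}}$. The global bound \eqref{Eq:global3} has $\Gamma=t\sqrt{N-1}$, and it is vacuous for $t\ge\sqrt2$.
\end{example}

\section{Conclusion}

Once the largest analysis coefficient is scaled to one, the local uncertainty principle of \cite{prsv} reduces, for all $p$ at once, to a lower bound on the energy of the coefficients. The Cauchy-Schwarz inequality and the lower frame bound supply it. The local and global principles differ only in whether one keeps the norm of the peak atom or replaces it by the largest norm in the dictionary. In both, the concentration bound is independent of the upper frame bound.

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{Th:global}]
All three inequalities are invariant under rescaling $f$, so we may assume that $c=\A_\Dc f$ has $\|c\|_\infty=1$. The comparison of $\|c\|_p$ with $\|c\|_2^{2/p}$ and the bound \eqref{Eq:step1} use only this normalization, so they hold here too. The Cauchy-Schwarz inequality at a largest coefficient and the lower frame bound give
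\[
1\le\Gamma\|f\|_2\le\Gamma\|c\|_2/\sqrt A ,
\]
which together with \eqref{Eq:step1} proves \eqref{Eq:global3}. For $p\ge2$,
\[
\|c\|_p\le\|c\|_2^{\frac2p}\le B^{\frac1p}\|f\|_2^{\frac2p}\le B^{\frac1p}\|f\|_2^{\frac2p}\bigl(\Gamma\|f\|_2\bigr)^{1-\frac2p},
\]
which is \eqref{Eq:global1}. For $p\le2$, the exponent $1-\frac2p$ is nonpositive, and the same chain holds with every inequality reversed and $A$ in place of $B$. This is \eqref{Eq:global2}.
\end{proof}

\end{document}
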